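# Sharp Bounds on the Price of Switching under Average Predictor Feedback with Long Input Delay and a Real Dominant Unstable Pole

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a switched linear system with $l+1$ modes and input delay $D$, under the predictor feedback designed for the mean of the modes. This loop is known to be stable when the modes are close to their mean. We ask how much of this restriction is caused by switching. We define the *price of switching* as the mismatch tolerated when the mode is unknown but constant, divided by the mismatch tolerated under switching. Suppose that the rightmost eigenvalue of the mean system is real, positive, simple, and excited by the mismatch. We determine both tolerances as $D\to\infty$ and prove that the price is at most $\sqrt l+O(D^{-2})$ for every dwell time. Over all state dimensions, the constant $\sqrt l$ is optimal for every $l$ and every fixed dwell time. If the dwell time tends to infinity but stays below $\theta D$, with $\theta<1$, the optimal constant is $1$ for two modes, $(1+\sqrt3)/2$ for three, and $\sqrt2$ for four or more. With at least three modes, the price tends to one for all such plants if and only if the ratio of dwell time to delay tends to infinity. If the rightmost eigenvalues are instead a simple unstable complex pair, the price can grow exponentially along a sequence of delays, even with two modes.

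## 1. Introduction

Switching and input delay often occur in the same plant. A vehicle, for instance, alternates between throttle and brake dynamics, and responds to both with a lag (Ioannou and Xu, 1994). Exact delay compensation would require the future of the switching signal. Katsanikakis et al. (2024), inspired by Kong and Bresch-Pietri (2022), therefore use the predictor of an average system. This predictor errs for two reasons: the active mode differs from the average, and the active mode changes. The first error can be assessed one mode at a time with a Nyquist plot. It is natural to ask how much the second adds.

Katsanikakis et al. (2024) prove stability when the mismatch between the modes is below a threshold that vanishes with the dwell time. Later designs average the predictors of the modes, use a known dwell time, or treat state-dependent switching (Katsanikakis and Bekiaris-Liberis, 2025a,b; Katsanikakis et al., 2026). The stability conditions in these works are only sufficient. Karafyllis and Krstic (2012) study predictor feedback under time-varying uncertainty in discrete time. For general switched systems, stability of the modes does not imply stability under switching, while a long enough dwell time restores it (Shorten et al., 2007). We know of no earlier sharp comparison of the two notions for predictor feedback.

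In this paper we make that comparison for long delays. Assume that the mean system has a simple real dominant unstable pole that is excited by the mismatch. Then switching among $l+1$ modes reduces the tolerance, asymptotically, by a factor of at most $\sqrt l$, whatever the dimension, the gain, and the dwell time. In particular, switching between two modes is asymptotically harmless. The main work is to show that $\sqrt l$ cannot be improved, and to find the optimal constants under slow switching. We also show that no such bound holds for an oscillatory dominant pole.

Several of our tools are classical. A long delay sweeps through all phases and makes small-gain conditions tight for time-invariant loops (Chen and Latchman, 1995; Lichtner et al., 2011). This is the idea of Lemma 3, which together with a small-gain estimate gives the two-mode case. We view a long-delay system as a sequence of passes around the loop, as in Giacomelli and Politi (1996), and measure growth by the joint spectral radius of Rota and Strang (1960). Lemmas 4 and 5 play the role that the theorem of Berger and Wang (1992) plays for matrices. A pass with one switch is a singular integral operator of the type whose norm is studied by Nakazi and Yamamoto (1998). Here a large norm is not enough, because the gain must be repeated in every pass, and by a finite-dimensional plant.

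Section 2 defines the loop and the two tolerances. Section 3 states and proves the results. Section 4 gives two examples, and Section 5 concludes.

## 2. Problem Formulation and Control Law

### 2.1 Switched Linear Systems with Input Delay

The plant is
$$\dot X(t)=A_{\sigma(t)}X(t)+B_{\sigma(t)}U(t-D),\tag{1}$$
with $X\in\mathbb R^q$, $U\in\mathbb R$, and modes in $L=\{0,\dots,l\}$, $l\ge1$. A switching signal $\sigma:\mathbb R\to L$ is right-continuous and has finitely many switches on bounded intervals. For $\tau_d\ge0$, let $\Sigma(\tau_d)$ be the set of signals whose switches are at least $\tau_d$ apart. We write the modes around their mean as
$$[A_i\ \ B_i]=[\bar A\ \ \bar B]+\epsilon\Delta_i,\qquad \sum_{i\in L}\Delta_i=0.\tag{2}$$
The matrices $\Delta_i\in\mathbb R^{q\times(q+1)}$ fix the shape of the mismatch, and $\epsilon>0$ fixes its size.

### 2.2 Average Predictor Feedback and the Price of Switching

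The control law of Katsanikakis et al. (2024) is
$$U(t)=\bar K\bar P(t),\qquad \bar P(t)=e^{\bar AD}X(t)+\int_{t-D}^te^{\bar A(t-s)}\bar BU(s)\,ds.\tag{3}$$
Throughout, $(\bar A,\bar B)$ is controllable and $H=\bar A+\bar B\bar K$ is Hurwitz. We call $(\bar A,\bar B,\bar K,\Delta_0,\dots,\Delta_l)$ a *family*.

The loop is *stable over* a set of signals if there are $c,\xi>0$ such that, for all these signals, all initial data, and all $t\ge0$,
$$|X(t)|+\|U\|_{L^2(t-D,t)}\le ce^{-\xi t}\left(|X(0)|+\|U\|_{L^2(-D,0)}\right).\tag{4}$$
The *switched tolerance* $\epsilon_s(D,\tau_d)$ is the infimum of the $\epsilon>0$ for which the loop is not stable over $\Sigma(\tau_d)$. The *frozen tolerance* $\epsilon_f(D)$ is defined in the same way with constant signals. The *price of switching* is
$$\mathcal P(D,\tau_d)=\frac{\epsilon_f(D)}{\epsilon_s(D,\tau_d)}\ge1.$$

We write $\mathrm j=\sqrt{-1}$, $(S_uy)(t)=y(t-u)$, and $\operatorname{spr}$ for the spectral radius. Unless stated otherwise, $\|\cdot\|$ is the norm of $L^2(\mathbb R)$ or the induced operator norm. We use the standard fact that an isolated spectral point of a bounded operator *persists*: every operator close enough in norm has a spectral point near it (Kato, 1976, Section IV.3).

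## 3. Tolerance under Average Predictor Feedback

### 3.1 Main Results

**Assumption 1.** The matrix $\bar A$ has an algebraically simple real eigenvalue $a>0$, and its other eigenvalues have real part less than $a$. If $v,w$ are right and left eigenvectors for $a$ with $w^Tv=1$, then $w^T\Delta_i\ne0$ for some $i$.

Under this assumption, define the scalar kernels
$$h_i(t)=w^T\Delta_ig(t),\qquad g(t)=\begin{cases}\begin{bmatrix}I\\0\end{bmatrix}e^{at}v,&t<0,\\[2mm] \begin{bmatrix}I\\ \bar K\end{bmatrix}e^{Ht}v,&t\ge0.\end{cases}$$
Since $(sI-H)v=(s-a)v-\bar B\bar Kv$, their two-sided Laplace transforms are
$$m_i(s)=\frac{\bar Kv}{s-a}\,w^T\Delta_i\begin{bmatrix}(sI-H)^{-1}\bar B\\1+\bar K(sI-H)^{-1}\bar B\end{bmatrix}.\tag{5}$$
Set $M=\max_{i\in L}\max_{\omega\in\mathbb R}|m_i(\mathrm j\omega)|$. We have $\bar Kv\neq0$ because $H$ is Hurwitz, and the entries of the column in (5) are linearly independent by controllability. Hence $M>0$.

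One pass around the loop will be described by the operator
$$(T_\sigma y)(t)=\int_{\mathbb R}h_{\sigma(t)}(t-s)y(s)\,ds.$$
We write $T_i$ when $\sigma\equiv i$, and define
$$\rho(\tau_d)=\lim_{n\to\infty}\ \sup_{\sigma_1,\dots,\sigma_n\in\Sigma(\tau_d)}\|T_{\sigma_n}\cdots T_{\sigma_1}\|^{1/n}\ \ge M.\tag{6}$$
By submultiplicativity, the limit exists and equals the infimum over $n$. Neither $M$ nor $\rho$ depends on $D$.

**Theorem 1.**

(a) *Under Assumption 1, as $D\to\infty$ with $\tau_d\ge0$ fixed,*
$$e^{aD}\epsilon_f(D)=\frac1M+O(D^{-2}),\qquad e^{aD}\epsilon_s(D,\tau_d)\to\frac1{\rho(\tau_d)}.$$

(b) *Under Assumption 1, uniformly in $\tau_d\ge0$,*
$$1\le\mathcal P(D,\tau_d)\le\sqrt l+O(D^{-2}).$$

(c) *For every $l\ge1$, $\tau_d\ge0$, and $\delta>0$, there is a family, of some dimension $q$, that satisfies Assumption 1, has all $B_i=\bar B$, and has $\lim_{D\to\infty}\mathcal P(D,\tau_d)>\sqrt l-\delta$.*

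The next result lets the dwell time grow with the delay. Set
$$c_1=1,\qquad c_2=\frac{1+\sqrt3}2,\qquad c_l=\sqrt2\quad(l\ge3).$$

**Theorem 2.** *Let $k\ge1$ be an integer, let $\tau_d=\tau_d(D)$, and let $D\to\infty$.*

(a) *Under Assumption 1, if $\tau_d-(k-1)D\to\infty$, then $\limsup\mathcal P(D,\tau_d)\le c_l^{1/k}$.*

(b) *Let $k\in\{1,13,25,\dots\}$. For every $l\ge1$ and $\delta>0$, there is a family, of some dimension $q$, that satisfies Assumption 1, has all $B_i=\bar B$, and has $\liminf\mathcal P(D,\tau_d)>c_l^{1/k}-\delta$ whenever $kD-\tau_d\to\infty$.*

The last result shows why the dominant pole must be real.

**Theorem 3.** *Let $\bar A$ have algebraically simple eigenvalues $a\pm\mathrm j\omega_a$, with $a,\omega_a>0$, and let its other eigenvalues have real part less than $a$. For every $\bar B,\bar K$ as in Section 2.2, there are $c,\gamma>0$ and a two-mode family with $B_0=B_1=\bar B$ such that*
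$$\mathcal P(D,\tau_d)\ge ce^{\gamma D/2}$$
*for all large $D\in(2\pi/\omega_a)\mathbb N$ and all $\tau_d\le D/3$.*

**Remark 1.** Theorems 1 and 2 give the supremum of the asymptotic price over all families that satisfy Assumption 1.

| Dwell time | 2 modes | 3 modes | $l+1\ge4$ modes |
|---|---|---|---|
| fixed, or zero | $1$ | $\sqrt2$ | $\sqrt l$ |
| $\tau_d\to\infty$ and $\tau_d\le\theta D$, $\theta<1$ | $1$ | $(1+\sqrt3)/2$ | $\sqrt2$ |
| $\tau_d/D\to\infty$ | $1$ | $1$ | $1$ |

For $l\ge2$, the price tends to one for all these families if and only if $\tau_d/D\to\infty$. Sufficiency follows from Theorem 2(a) with $k$ arbitrary. For necessity, suppose that $\tau_d/D$ is bounded along a sequence of delays. Then $\tau_d\le(k-\frac12)D$ along it for some $k\equiv1\pmod{12}$. Theorem 2(b) applies, since $\mathcal P$ is nonincreasing in $\tau_d$.

### 3.2 Proof of Theorem 1

We first derive a loop equation and tests for stability and instability, and then construct extremal families.

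Lemmas 1, 2(a), and 4 hold under Assumption 1, and also in the setting of Theorem 3 with $D\in(2\pi/\omega_a)\mathbb N$. In both cases let $\Pi$ be the spectral projection of $\bar A$ for the rightmost eigenvalues, so that $e^{\bar AD}\Pi=e^{aD}\Pi$. Fix $\gamma\in(0,a)$ such that the other eigenvalues have real part less than $a-\gamma$. Define
$$\eta=\epsilon e^{aD},\qquad G(t)=\begin{bmatrix}I\\0\end{bmatrix}e^{\bar At}\Pi\quad(t<0),\qquad G(t)=\begin{bmatrix}I\\\bar K\end{bmatrix}e^{Ht}\Pi\quad(t\ge0).$$
Let $\mathcal G$ be convolution with $G$, and let $\Delta_\sigma$ be multiplication by $\Delta_{\sigma(t)}$. Under Assumption 1, $\Pi=vw^T$ and $G=gw^T$. Constants $C$ do not depend on $D$ or on the signals.

**Lemma 1.** (Loop equation.) *Let $Z(t)=(X(t),U(t-D))$ for $t\ge0$ and $Z(t)=0$ for $t<0$. Let $Z^0$ be the same function for $\epsilon=0$ and the same initial data. Then*
$$Z=Z^0+\eta\,\mathcal K_D\Delta_\sigma Z,\qquad \mathcal K_Df=S_D(G_D*f),\tag{7}$$
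*where $\mathcal K_D$ is causal and, for some $\nu>0$,*
$$|G(t)|+|G_D(t)|\le Ce^{-\nu|t|},\qquad|G_D(t)-G(t)|\le Ce^{-\gamma D}e^{-\nu|t|}.\tag{8}$$

*Proof.* Write $\dot X=\bar AX+\bar BU(t-D)+d$, with $d=\epsilon\Delta_\sigma Z$. By linearity, $Z-Z^0$ is the response of the nominal loop to $d$ from zero initial data. For this response, (3) and variation of constants give
$$\dot{\bar P}=H\bar P+e^{\bar AD}d,\qquad X(t)=\bar P(t-D)+\int_{t-D}^te^{\bar A(t-s)}d(s)\,ds.$$
This is (7), with $G_D(t)=0$ for $t<-D$ and
$$G_D(t)=\begin{bmatrix}I\\0\end{bmatrix}e^{\bar A(t+D)}e^{-aD}\quad(-D\le t<0),\qquad G_D(t)=\begin{bmatrix}I\\\bar K\end{bmatrix}e^{Ht}e^{\bar AD}e^{-aD}\quad(t\ge0).$$
We have $|e^{\bar At}(I-\Pi)|\le Ce^{(a-\gamma)t}$ for $t\ge0$. Hence $|G_D-G|$ is at most $Ce^{-\gamma D}|e^{Ht}|$ for $t\ge0$, and at most $Ce^{-\gamma D}e^{(a-\gamma)t}$ for $-D\le t<0$. The latter bound also holds for $t<-D$, where $|G(t)|\le Ce^{at}$. ∎

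Equation (7) is a Volterra equation, so its Neumann series converges to $Z$ on bounded intervals. We also note that $e^{-\nu|\cdot|}*e^{-\nu|\cdot|/2}\le Ce^{-\nu|\cdot|/2}$. Therefore a product of $n$ integral operators with kernels bounded by $Ce^{-\nu|t-s|}$ has a kernel bounded, with a larger $C$, by
$$C^ne^{-\nu|t-s|/2}.\tag{9}$$

**Lemma 2.** (Stability test.) *Let $\Sigma$ be a set of signals.*

(a) *If $\sup_{\sigma\in\Sigma}\|(\eta\mathcal K_D\Delta_\sigma)^n\|<1$ for some $n$, the loop is stable over $\Sigma$.*

(b) *Let Assumption 1 hold, and let $\|(T_\sigma S_D)^k\|\le\theta^k$ for all $\sigma\in\Sigma$, where $\theta>0$. Then the loop is stable over $\Sigma$ whenever $\eta(\theta+Ce^{-\gamma D})<1$. Here $C$ depends only on the family, $k$, and $\theta$.*

*Proof.* (a) Conjugation by $e^{\xi t}$ multiplies the convolution kernel of $\mathcal K_D$ by $e^{\xi t}$. For small $\xi>0$ this is a small change in $L^1$. So the hypothesis also holds in $L^2$ with weight $e^{\xi t}$, uniformly in $\sigma$.

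For $t\ge D$ we have $Z^0(t)=\begin{bmatrix}I\\\bar K\end{bmatrix}e^{H(t-D)}\bar P(0)$. Hence $\|e^{\xi t}Z^0\|$ is bounded by a multiple of the initial norm, and by the Neumann series so is $\|e^{\xi t}Z\|$. Since $\dot X=[A_\sigma\ B_\sigma]Z$, the same holds for the derivative of $e^{\xi t}X$ on $(0,\infty)$. This gives (4).

(b) Put $\mathcal L=S_D\mathcal G\Delta_\sigma$. Then
$$\mathcal L^{n+1}f=S_D\,g*\left[(T_\sigma S_D)^nw^T\Delta_\sigma f\right],$$
so $\|\mathcal L^n\|\le C_1\theta^n$ for all $n\ge0$. By (8), $\|\mathcal K_D\Delta_\sigma-\mathcal L\|\le C_2e^{-\gamma D}$. Expanding the $n$-th power gives
$$\|(\mathcal K_D\Delta_\sigma)^n\|\le C_1(\theta+C_1C_2e^{-\gamma D})^n,$$
and (a) applies. ∎

**Lemma 3.** (Frozen tolerance.) *Under Assumption 1, $e^{aD}\epsilon_f(D)=M^{-1}+O(D^{-2})$.*

*Proof.* The lower bound is Lemma 2(b) with $k=1$ and $\theta=M$.

For the upper bound, choose $i,\omega_0$ with $|m_i(\mathrm j\omega_0)|=M$, and let hats denote two-sided Laplace transforms. For $\omega$ near $\omega_0$, the matrix $\hat G(\mathrm j\omega)\Delta_i$ has rank one and the simple nonzero eigenvalue $m_i(\mathrm j\omega)$. By (8), $\hat G_D(\mathrm j\omega)\Delta_i$ has an eigenvalue $\lambda_D(\omega)=m_i(\mathrm j\omega)+O(e^{-\gamma D})$ that is continuous in $\omega$.

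Across the interval $|\omega-\omega_0|\le2\pi/D$, the argument of $e^{-\mathrm j\omega D}\lambda_D(\omega)$ changes by $4\pi+o(1)$. So this number is positive at some $\omega$ in the interval. Take $\eta=1/|\lambda_D(\omega)|$. Since $|m_i|$ has a smooth maximum at $\omega_0$, we have $\eta=M^{-1}+O(D^{-2})$.

For an eigenvector $z$, the function $Z=ze^{\mathrm j\omega t}$ satisfies $Z=\eta\mathcal K_D\Delta_iZ$ on $\mathbb R$. It is thus the steady-state response of the nominal loop to $d=\epsilon\Delta_iZ$, that is, a closed-loop solution in mode $i$. Its real or imaginary part does not decay. ∎

The next lemma turns growth over finitely many passes into instability. The idea is to postpone selected switches and take differences of the resulting solutions.

Let $\sigma_1,\dots,\sigma_n$, with $n\ge0$, be signals with finitely many switches. Let $i\ne i'$ be modes, $t_0\in\mathbb R$, and $b>0$. Let $F(t,s)$ be the kernel of
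$$(\Delta_i-\Delta_{i'})\,\mathcal G\Delta_{\sigma_n}\mathcal G\cdots\Delta_{\sigma_1}\mathcal G,$$
and let $\mathcal M$ be the compact operator on $L^2((0,b);\mathbb C^q)$ with kernel $F(t_0+t,s)$. For large $D$, define a signal of period $D'=(n+1)D+t_0$ by
$$\bar\sigma(t)=\begin{cases}i',&0\le t<D/2,\\ \sigma_p(t-pD),&pD-D/2\le t<pD+D/2,\quad1\le p\le n,\\ i,&nD+D/2\le t<D'.\end{cases}\tag{10}$$
Let $\Sigma^*$ be the set of signals obtained from $\bar\sigma$ by postponing by $b$ some of the switches at $D',2D',\dots$.

**Lemma 4.** (Instability test.) *Fix $\eta$ with*
$$\eta^{n+1}\operatorname{spr}\mathcal M>2.\tag{11}$$
*For all large $D$, the loop with $\epsilon=\eta e^{-aD}$ is not stable over any $\Sigma(\tau_d)$ that contains $\Sigma^*$. For all large $D$, this inclusion holds if $\tau_d\le D/3$ and all $\sigma_p\in\Sigma(\tau_d)$.*

*Proof.* The switches of a signal in $\Sigma^*$ form groups separated by at least $D/2-O(1)$. Each group is a single switch or a translate of the switches of one $\sigma_p$. This proves the last claim.

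Add an input $\epsilon f$ to (1). Under $\bar\sigma$, the response from zero initial data is $Z=\mathcal Rf$, where
$$\mathcal R=\sum_{p\ge1}\eta^p(\mathcal K_D\Delta_{\bar\sigma})^{p-1}\mathcal K_D.$$
Put $I_r=[rD',rD'+b)$ and $V_r=\mathbf 1_{I_r}(\Delta_i-\Delta_{i'})$, and identify each $I_r$ with $[0,b)$. By periodicity, the operators
$$\mathcal N_D=V_r\mathcal R\mathbf 1_{I_r},\qquad\mathcal M_D=V_{r+1}\mathcal R\mathbf 1_{I_r}$$
do not depend on $r$.

By (9), the $p$-th term of $\mathcal R$ has a kernel bounded by $(C\eta)^pe^{-\nu|t-s-pD|/2}$. Summing these bounds shows that, as $D\to\infty$, $\|\mathcal N_D\|\to0$ and the total contribution to $\mathcal M_D$ of the terms $p\ne n+1$ tends to zero. In the term $p=n+1$, shift the intermediate integration variables by $D,2D,\dots,nD$. By (8), (10), and dominated convergence, its contribution to the kernel of $\mathcal M_D$ converges boundedly to $\eta^{n+1}F(t_0+t,s)$. Hence
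$$(I-\mathcal N_D)^{-1}\mathcal M_D\to\eta^{n+1}\mathcal M$$
in norm. By persistence, for large $D$ the compact operator on the left has an eigenvalue $\lambda$ with $|\lambda|>2$. Let $f_0$ be an eigenfunction, placed on $I_0$.

For $J\subseteq\{1,\dots,r\}$, let $Z^J$ be the response to $f_0$ when the switches at $pD'$, $p\in J$, are postponed. Define
$$Y_r=\sum_{J\subseteq\{1,\dots,r\}}(-1)^{r-|J|}Z^J,\qquad f_r=V_r(Y_r+Y_{r-1})\quad(r\ge1),$$
with $Y_0=\mathcal Rf_0$. Let $J\subseteq\{1,\dots,r-1\}$. The difference $Z^{J\cup\{r\}}-Z^J$ vanishes before $rD'$, and from that time on the signal of $Z^J$ equals $\bar\sigma$. Subtracting the two loop equations therefore gives
$$Z^{J\cup\{r\}}-Z^J=\mathcal RV_rZ^{J\cup\{r\}}.$$
Summing with the signs $(-1)^{r-1-|J|}$ yields $Y_r=\mathcal Rf_r$. Thus $f_r=\mathcal N_Df_r+\mathcal M_Df_{r-1}$, and so $\|f_r\|=|\lambda|^r\|f_0\|$.

After time $b$, all $Z^J$ are unforced closed-loop solutions that start from the same state. Stability over the shift-invariant set $\Sigma(\tau_d)$, applied to real and imaginary parts, would bound them uniformly in $L^2(b,\infty)$. This would give $\|f_r\|=O(2^r)$, a contradiction. ∎

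**Lemma 5.** (From growth of norms to instability.) *Let Assumption 1 hold and let $\eta\theta>1$. Suppose that for infinitely many $n$ there are modes $i,i'$ and signals $\sigma_1,\dots,\sigma_n$, all depending on $n$, with*
$$\|(T_i-T_{i'})T_{\sigma_n}\cdots T_{\sigma_1}\|\ge\theta^ne^{-o(n)},\qquad\|T_{\sigma_n}\cdots T_{\sigma_2}\|\le\theta^ne^{o(n)}.\tag{12}$$
*Then one of these lists satisfies (11) for some $t_0$ and $b$, after a common translation of its signals and deletion of their switches outside a large bounded interval.*

*Proof.* Let $\phi(t,s)$ be the real scalar kernel of the first operator in (12). Since $G=gw^T$, we have $F=\tilde Fw^T$ for a column $\tilde F$ with $w^T\tilde F=\phi$. So $\mathcal M$ has the same nonzero spectrum as the scalar operator with kernel $\phi(t_0+t,s)$.

Let $\kappa=\sup|\phi|$. By (9) and the Schur test, for every $C'>0$,
$$\theta^ne^{-o(n)}\le\int_{\mathbb R}\min\{\kappa,C^{n+1}e^{-\nu|u|/2}\}\,du\le2C'n\kappa+\frac4\nu C^{n+1}e^{-\nu C'n/2}.$$
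A large fixed $C'$ gives $\kappa\ge\theta^ne^{-o(n)}$.

Next, with $y_s(u)=h_{\sigma_1(u)}(u-s)$,
$$\phi(t,s)=\big\langle T_{\sigma_n}\cdots T_{\sigma_2}y_s,\ (h_i-h_{i'})(t-\cdot)\big\rangle.$$
Each $h_i$ is bounded and of bounded variation, so $\|S_uh_i-h_i\|\le C|u|^{1/2}$. By (12),
$$|\phi(t,s)-\phi(t',s')|\le\beta\left(|t-t'|^{1/2}+|s-s'|^{1/2}\right),\qquad\beta=\theta^ne^{o(n)}.$$
Choose a point at which $|\phi|>3\kappa/4$, and translate the signals so that this point is $(t_0,0)$. Put $b=(\kappa/(8\beta))^2$. On $[t_0,t_0+b]\times[0,b]$, the kernel $\phi$ has constant sign and $|\phi|\ge\kappa/2$. Applying powers of the scalar operator to the constant function gives
$$\operatorname{spr}\mathcal M\ge\frac{b\kappa}2=\frac{\kappa^3}{128\beta^2}\ge\theta^ne^{-o(n)}.$$
So (11) holds for some large $n$.

Finally, by dominated convergence, deleting the switches outside a large interval changes $\mathcal M$ arbitrarily little in norm. By persistence, (11) still holds. ∎

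**Lemma 6.** (Realization of kernels.) *Let $h_0^*,\dots,h_l^*\in L^1(\mathbb R)$ be real, not all zero, with sum zero. For every $\delta>0$, there are $t_*\ge0$ and a family satisfying Assumption 1, with all $B_i=\bar B$, such that $\|h_i(\cdot+t_*)-h_i^*\|_{L^1}<\delta$ for all $i$.*

*Proof.* The span of $t^pe^{-t}$, $p\ge1$, is dense in $L^1(0,\infty)$. Indeed, if a bounded function annihilates this span, all derivatives of its Laplace transform vanish at $1$. The transform is then constant, and hence zero.

Take $t_*$ so large that the functions $h_i^*(\cdot-t_*)$ have little mass on $t<0$. Approximate those with $i\ge1$ from this span, and use minus the sum of the approximants for $i=0$. For some $q$, the approximants have transforms $\pi_i(s)/(s+1)^q$, where $\deg\pi_i\le q-2$, $\sum_i\pi_i=0$, and not all $\pi_i$ vanish.

Let $(\bar A,\bar B)$ be in companion form with characteristic polynomial $(s-1)(s+1)^{q-1}$, and let $\bar K$ place all eigenvalues of $H$ at $-1$. Then $a=1$ and
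$$(sI-H)^{-1}\bar B=\frac{(1,s,\dots,s^{q-1})^T}{(s+1)^q}.$$
Let $e_i\in\mathbb R^q$ be the coefficient vector of $(s-1)\pi_i(s)/(\bar Kv)$, and set $\Delta_i=[ve_i^T\ \ 0]$. By (5), $m_i=\pi_i/(s+1)^q$. ∎

The common shift $t_*$ is harmless. It does not change $M$. Moreover,
$$S_uT_\sigma=T_{\sigma(\cdot-u)}S_u.\tag{13}$$
Hence a product $T_{\sigma_n}\cdots T_{\sigma_1}$ formed with the shifted kernels equals $S_{-nt_*}$ times the product formed with the original kernels and the signals $\sigma_p(\cdot-pt_*)$. In particular, $\rho(\tau_d)$ is unchanged.

**Lemma 7.** (Extremal family.) *For all $l\ge1$, $\tau_d\ge0$, and $\delta>0$, some family as in Lemma 6 has $\rho(\tau_d)>(\sqrt l-\delta)M$.*

*Proof.* *Step 1: a lower bound for $\rho$.* Let $W$ be a product of $n+1$ operators $T_\sigma$ whose signals lie in $\Sigma(\tau_d)$ and have a common period. The average $\bar W$ of $S_uWS_{-u}$ over a period is a convolution with an $L^1$ kernel. The integral of this kernel is the mean value of the periodic function $W1$, so $\|\bar W^r\|\ge|\operatorname{mean}(W1)|^r$. By (13), $\bar W^r$ is an average of admissible products of length $r(n+1)$. Therefore
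$$\rho(\tau_d)^{n+1}\ge|\operatorname{mean}(W1)|.\tag{14}$$

The right-hand side and $M$ depend continuously on the kernels in $L^1$. Both are unchanged when time is stretched in the signals and kernels, with the kernels renormalized in $L^1$, and stretching makes the dwell time as large as we wish. By Lemma 6, it is thus enough to find real $L^1$ kernels with sum zero and $M\le1$, and $2\pi$-periodic signals, for which $|\operatorname{mean}(W1)|^{1/(n+1)}>\sqrt l-\delta$. In the rest of this proof, norms and adjoints refer to the circle with normalized measure.

*Step 2: the kernels.* Put $N=l+1$ and $\zeta=e^{2\pi\mathrm j/N}$. Let $\chi_i$ be the $2\pi$-periodic indicator of $[2\pi i/N,2\pi(i+1)/N)$. Its Fourier coefficients satisfy $\hat\chi_i(k)=\zeta^{-ik}\hat\chi_0(k)$ and vanish at nonzero multiples of $N$. For $k_0\ge1$, set
$$\mathcal D=\{k\in\mathbb Z:|k|\le k_0,\ N\nmid k\},\qquad\psi(t)=N\sum_{k\in\mathcal D}\hat\chi_0(k)e^{\mathrm jkt}.$$
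By Parseval's identity, $\|\psi\|_2^2\to N^2(N^{-1}-N^{-2})=l$ as $k_0\to\infty$.

Choose distinct primes $P_1,\dots,P_n>2k_0$ and put $\Omega_p=\prod_{r\ne p}P_r$. Suppose that $\sum_rk_r\Omega_r=0$, where the $k_r$ are integers and all but at most one have modulus at most $2k_0$. Reduction modulo each $P_r$ shows that all $k_r=0$.

Consequently the sets
$$\Lambda_0=\{0\},\qquad\Lambda_p=\{k_1\Omega_1+\dots+k_p\Omega_p:k_1,\dots,k_p\in\mathcal D\}\quad(1\le p\le n)$$
are disjoint, and their elements have unique digits $k_r$. Also, for $\omega\in\Lambda_{p-1}$ and $k\in\mathbb Z$, the number $\omega+k\Omega_p$ belongs to one of these sets only if $k\in\mathcal D\cup\{0\}$.

Define frequency responses $\mu_i$ on the integers as follows.

- At zero, $\mu_0(0)=1$ and $\mu_1(0)=-1$.
- On $\Lambda_p$ with $1\le p<n$, $\mu_i(\omega)=\zeta^{-ik_p}$.
- On $\Lambda_n$, $\mu_i(\omega)=\varsigma_\omega\zeta^{-ik_n}$, with signs $\varsigma_\omega=\varsigma_{-\omega}\in\{\pm1\}$ to be chosen.
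- All remaining values are zero.

Extend the $\mu_i$ to $\mathbb R$ by linear interpolation. Then $|\mu_i|\le1$, $\sum_i\mu_i=0$, and $\mu_i(-\omega)=\overline{\mu_i(\omega)}$. The corresponding kernels are real finite sums of modulated Fejér kernels, so they lie in $L^1$.

*Step 3: the signals.* For $1\le p\le n$, let $\sigma_p(t)=i$ where $\chi_i(\Omega_pt)=1$. For $\omega\in\Lambda_{p-1}$,
$$T_{\sigma_p}^*e^{\mathrm j\omega t}=\sum_{k\in\mathbb Z}\hat\chi_0(k)\Big(\sum_{i\in L}\zeta^{-ik}\,\overline{\mu_i(\omega+k\Omega_p)}\Big)e^{\mathrm j(\omega+k\Omega_p)t}.$$
The inner sum vanishes for $k\notin\mathcal D$. For $k\in\mathcal D$ it equals $N$, multiplied by $\varsigma_{\omega+k\Omega_n}$ if $p=n$. Hence
$$f=T^*_{\sigma_n}\cdots T^*_{\sigma_1}1$$
is obtained from the Riesz-type product $\prod_{p=1}^n\psi(\Omega_pt)$ by multiplying its Fourier coefficients by the signs $\varsigma_\omega$. It is a real trigonometric polynomial with $\|f\|_2=\|\psi\|_2^n$.

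We choose the signs by Khintchine's fourth-moment argument. Write $f(t)=\sum_{\omega>0}\varsigma_\omega a_\omega(t)$ with real $a_\omega$, so that $\sum_\omega a_\omega(t)^2\le2\|f\|_2^2$. For independent uniform signs,
$$\mathbb Ef(t)^4\le3\Big(\sum_\omega a_\omega(t)^2\Big)^2\le12\|f\|_2^4.$$
Fix signs with $\|f\|_4^4\le12\|f\|_2^4$. Hölder's inequality $\|f\|_2^3\le\|f\|_1\|f\|_4^2$ then gives $\|f\|_1\ge\|f\|_2/4$.

Let $\sigma_0=0$ where $f>0$ and $\sigma_0=1$ where $f<0$. This signal has finitely many switches per period, and $T_{\sigma_0}1=\operatorname{sgn}f$ almost everywhere. For $W=T_{\sigma_1}\cdots T_{\sigma_n}T_{\sigma_0}$,
$$\operatorname{mean}(W1)=\langle\operatorname{sgn}f,f\rangle\ge\tfrac14\|\psi\|_2^n.$$
Taking $k_0$ and then $n$ large completes the proof. ∎

*Proof of Theorem 1.* (a) The first formula is Lemma 3. Let $\theta>\rho(\tau_d)$. By (6) and (13), there is $k$, independent of $D$, with $\|(T_\sigma S_D)^k\|\le\theta^k$ on $\Sigma(\tau_d)$. Lemma 2(b) gives $\liminf e^{aD}\epsilon_s\ge1/\theta$, and hence $\liminf e^{aD}\epsilon_s\ge1/\rho(\tau_d)$.

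Conversely, for each $n$ some admissible product $T_\sigma W$ of length $n+1$ has norm at least $\rho(\tau_d)^{n+1}/2$. Since
$$\|T_\sigma W\|\le\sum_i\|T_iW\|,\qquad T_i=\frac1{l+1}\sum_{i'}(T_i-T_{i'}),$$
the first inequality in (12) holds with $\theta=\rho(\tau_d)$. The second follows from (6). By Lemmas 5 and 4, every fixed $\eta>1/\rho(\tau_d)$ gives instability for all large $D$.

(b) Let $z_i=T_iy$. Then $\|z_i\|\le M\|y\|$ and $\sum_iz_i=0$. The Cauchy–Schwarz inequality gives $|z_i|^2\le l\sum_{i'\ne i}|z_{i'}|^2$ pointwise, so
$$|T_\sigma y|^2\le\frac l{l+1}\sum_i|z_i|^2,\qquad\text{and hence}\qquad\|T_\sigma\|\le\sqrt l\,M.\tag{15}$$
Now apply Lemma 2(b) with $k=1$, and Lemma 3.

(c) By (a), the price tends to $\rho(\tau_d)/M$. Apply Lemma 7. ∎

### 3.3 Proof of Theorem 2

**Lemma 8.** (Gain under slow switching.) *Let Assumption 1 hold, let $0<b\le D$, and let $\sigma\in\Sigma((k-1)D+b)$. Then*
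$$\|(T_\sigma S_D)^k\|\le c_lM^k+C/b,$$
*where $C$ depends only on the family and $k$.*

*Proof.* We first show that a signal with one switch, say between modes $0$ and $1$, has $\|T_\sigma\|\le c_lM$. For $l=1$ this is (15). For $l\ge3$ it follows from $|T_\sigma y|^2\le|z_0|^2+|z_1|^2$.

For $l=2$, put $\alpha_1=(3+\sqrt3)/6$ and $\alpha_2=\sqrt3/6$, so that $(1-\alpha_1)(\alpha_1^{-1}+\alpha_2^{-1})=1$. Since $z_0=-z_1-z_2$, the Cauchy–Schwarz inequality gives $(1-\alpha_1)|z_0|^2\le\alpha_1|z_1|^2+\alpha_2|z_2|^2$. By symmetry,
$$\max\{|z_0|^2,|z_1|^2\}\le\alpha_1(|z_0|^2+|z_1|^2)+\alpha_2|z_2|^2.$$
The claim follows by integration, because $2\alpha_1+\alpha_2=c_2^2$.

By (13), $(T_\sigma S_D)^k=T_{\sigma_0}\cdots T_{\sigma_{k-1}}S_{kD}$, where $\sigma_p=\sigma(\cdot-pD)$. By the hypotheses on $b$ and $\sigma$, these $k$ signals have at most one switch in total on each interval $(r,r+b)$. Let $\sigma_p^r$ agree with $\sigma_p$ on this interval and have no switch outside it. Then
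$$\|T_{\sigma_0^r}\cdots T_{\sigma_{k-1}^r}\|\le c_lM^k.\tag{16}$$

We finish with a standard localization. Take a smooth real $\chi$ supported in $(0,1)$ with $\|\chi\|=1$, and set $\chi_r(t)=b^{-1/2}\chi((t-r)/b)$. The map $(\Phi y)(r,t)=\chi_r(t)y(t)$ is an isometry into $L^2(\mathbb R^2)$. Let $\tilde T_p$ act on $L^2(\mathbb R^2)$ as $T_{\sigma_p^r}$ in the variable $t$, for each $r$. Then
$$|(\Phi T_{\sigma_p}y-\tilde T_p\Phi y)(r,t)|\le C\int_{\mathbb R}e^{-\nu|u|}\,|\chi_r(t)-\chi_r(t-u)|\,|y(t-u)|\,du.$$
The $L^2(dr)$ norm of $\chi_r(t)-\chi_r(t-u)$ is at most $\|\chi'\||u|/b$. Minkowski's inequality therefore gives $\|\Phi T_{\sigma_p}-\tilde T_p\Phi\|\le C/b$. Apply this $k$ times and use (16). ∎

Let $T_{ii'}$ denote $T_\sigma$ for the signal equal to $i$ on $t<0$ and to $i'$ on $t\ge0$. Define
$$W_k=T_{10}\,T_1^{k-1}\,T_{01}\,T_0^{k-1}.$$
Convolution with an $L^1$ kernel commutes with $\mathbf 1_{t\ge0}$ up to a compact operator. Indeed, the commutator is Hilbert–Schmidt for bounded compactly supported kernels, and these are dense in $L^1$. Hence $W_k-T_0^kT_1^k$ is compact. By the analytic Fredholm theorem, the spectrum of $W_k$ in $|\lambda|>M^{2k}$ consists of isolated eigenvalues.

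**Lemma 9.** (Resonant switching.) *Let Assumption 1 hold, and form $W_k$ with the kernels $h_i(\cdot+t_*)$ for some $t_*$. If $\theta=(\operatorname{spr}W_k)^{1/(2k)}>M$, then $\liminf\mathcal P(D,\tau_d)\ge\theta/M$ whenever $D\to\infty$ and $kD-\tau_d\to\infty$.*

*Proof.* There is $y\ne0$ with $W_ky=\lambda y$ and $|\lambda|=\theta^{2k}$. In particular, $T_1^{k-1}T_{01}T_0^{k-1}y\ne0$. Also $m_1\ne m_0$, since otherwise $\|W_k\|\le M^{2k}$. As $m_1-m_0$ is rational, $T_1-T_0$ is injective.

Consider the products
$$(T_1-T_0)\,T_1^{k-1}T_{01}T_0^{k-1}\,W_k^r,\qquad r=1,2,\dots.$$
They satisfy the first inequality in (12), as we see by applying them to $y$. They satisfy the second by Gelfand's formula. By (13), the same holds for the unshifted kernels after a translation of each signal.

Fix $\eta>1/\theta$. Lemma 5 gives a list satisfying (11), with $i=1$ and $i'=0$. In (10), consecutive pieces of this list agree at their junctions. The signals of $\Sigma^*$ therefore alternate between modes $0$ and $1$, with consecutive switches $kD+O(1)$ apart. So $\Sigma^*\subseteq\Sigma(\tau_d)$ for large $D$, and Lemma 4 gives $\limsup e^{aD}\epsilon_s\le\eta$. Let $\eta\downarrow1/\theta$ and use Lemma 3. ∎

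*Proof of Theorem 2.* (a) Apply Lemma 8 with $b=\min\{D,\tau_d-(k-1)D\}\to\infty$. Then use Lemma 2(b) with any fixed $\theta>c_l^{1/k}M$, and Lemma 3.

(b) For $l=1$ the claim follows from $\mathcal P\ge1$. Take $(\alpha,\beta)=(1/2,\sqrt3/2)$ if $l=2$, and $\alpha=\beta=1/\sqrt2$ if $l\ge3$. Then
$$\alpha^2+\beta^2=1,\qquad\alpha+\beta=c_l,\qquad2\alpha\le l-1.$$
Let $\mathcal H$ be the Hilbert transform, with frequency response $-\mathrm j\operatorname{sgn}\omega$. Let $R$ be a Fourier multiplier whose symbol is smooth, even, compactly supported in $\mathbb R\setminus\{0\}$, and takes values in $[0,1]$. Consider the convolution operators
$$T_0=(\alpha\mathcal H-\beta)R,\qquad T_1=(\alpha\mathcal H+\beta)R,\qquad T_i=-\frac{2\alpha}{l-1}\mathcal HR\quad(2\le i\le l).$$
Their kernels are real and integrable, their sum is zero, and $M\le1$.

Let $\mathcal J$ be multiplication by $\operatorname{sgn}t$, and put $Q=\alpha\mathcal H+\beta\mathcal J$. Then $T_{01}=QR$ and $T_{10}=-Q^*R$. The four numbers $\pm\beta\pm\mathrm j\alpha$ have a common twelfth power, equal to $1$ or $-1$. Since $12$ divides $k-1$, we get $T_0^{k-1}=T_1^{k-1}=\pm R^{k-1}$. Thus
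$$W_k=-Q^*R^kQR^k,\qquad\operatorname{spr}W_k=\|R^{k/2}QR^{k/2}\|^2.\tag{17}$$

For real even $y$ with $\|y\|=1$, skew-symmetry of $\mathcal H$ gives
$$\|Qy\|\ge\langle Qy,\mathcal Jy\rangle=\beta+\frac{2\alpha}\pi\int_0^\infty\!\!\int_0^\infty\frac{y(t)y(s)}{t+s}\,ds\,dt.$$
The supremum of the double integral divided by $\int_0^\infty y^2$ is $\pi$, the best constant in Hilbert's inequality (Hardy et al., 1952, Theorem 316). Hence $\|Q\|\ge\alpha+\beta=c_l$.

Let the symbol of $R$ increase to $1$ on $\mathbb R\setminus\{0\}$. Then $R^{k/2}QR^{k/2}\to Q$ strongly. By (17), for any $\theta_0$ with $1<\theta_0<c_l^{1/k}$ we can fix $R$ so that $\operatorname{spr}W_k>\theta_0^{2k}$. This spectral radius is attained at an isolated eigenvalue, which persists under small $L^1$ changes of the kernels. Lemma 6 therefore gives a family whose shifted kernels satisfy $\operatorname{spr}W_k>(\theta_0M)^{2k}$. Apply Lemma 9, with $\theta_0$ close to $c_l^{1/k}$. ∎

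### 3.4 Proof of Theorem 3

The range of $\Pi$ is a real plane, so it contains $z\ne0$ with $\bar Kz=0$. By controllability, the $q$ coefficient vectors of the polynomial $\operatorname{adj}(sI-\bar A)\bar B$ form a basis of $\mathbb R^q$. Since $q\ge2$, there is a real matrix $E$ with
$$E\operatorname{adj}(sI-\bar A)\bar B=(sI-\bar A)z\quad\text{for all }s.\tag{18}$$
Set $\Delta_0=-\Delta_1=[E\ \ 0]$.

*Constant signals.* By the resolvent identity, at all but finitely many points of the imaginary axis,
$$\hat G(s)=\begin{bmatrix}(sI-\bar A)^{-1}\bar B\\1\end{bmatrix}\bar K(sI-H)^{-1}\Pi.$$
We have $Hz=\bar Az$ and $\Pi z=z$. By (18), the product $\hat G\Delta_0\hat G$ therefore contains the scalar factor
$$\bar K(sI-H)^{-1}\Pi E(sI-\bar A)^{-1}\bar B=\frac{\bar K(sI-H)^{-1}(sI-H)z}{\det(sI-\bar A)}=0.$$
Thus $\mathcal G\Delta_i\mathcal G=0$, and (8) gives $\|(\mathcal K_D\Delta_i)^2\|\le Ce^{-\gamma D}$ for $i=0,1$. By Lemma 2(a),
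$$e^{aD}\epsilon_f(D)\ge C^{-1/2}e^{\gamma D/2}.$$

*Switching signals.* Let $\lambda=a+\mathrm j\omega_a$. The vector $\operatorname{adj}(\lambda I-\bar A)\bar B$ lies in the eigenspace for $\lambda$. By (18), $E$ maps it to $(\lambda I-\bar A)z$, which is a nonzero eigenvector for $\bar\lambda$. Since $E$ is real, it maps the range of $\Pi$ onto itself. So $E\Pi$ has a nonzero eigenvalue.

In Lemma 4 take $n=0$, $i=0$, $i'=1$, and $t_0=-2\pi/\omega_a$. The kernel of $\mathcal M$ is $2\Delta_0G(t_0+t-s)$, and $G$ is continuous at $t_0$. After rescaling $(0,b)$ to $(0,1)$, the operator $\mathcal M/b$ converges in norm, as $b\to0$, to
$$f\mapsto2e^{at_0}E\Pi\int_0^1f.$$
By persistence, $\operatorname{spr}\mathcal M>0$ for some $b>0$, so (11) holds for some fixed $\eta$. Lemma 4 gives $e^{aD}\epsilon_s(D,\tau_d)\le\eta$ for all large $D\in(2\pi/\omega_a)\mathbb N$ and all $\tau_d\le D/3$. Dividing the two estimates proves the theorem. ∎

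## 4. Examples

**Two modes.** The second example of Katsanikakis et al. (2024) is the case $\epsilon=1$, $D=1$ of
$$\bar A=\begin{bmatrix}1.035&1.075\\1.03&2.045\end{bmatrix},\qquad\bar B=\begin{bmatrix}0\\1\end{bmatrix},\qquad\Delta_1=-\Delta_0=\begin{bmatrix}0.035&0.075&0\\0.03&0.045&0\end{bmatrix},$$
with the eigenvalues of $H$ at $-2$ and $-3$. Assumption 1 holds with $a\approx2.707$, and (5) gives
$$m_1(s)\approx-\frac{1.0495\,s-0.4484}{(s-2.707)(s+2)(s+3)},\qquad M\approx0.0636.$$
By Theorem 1, $e^{aD}\epsilon_s\to1/M\approx15.7$ for every dwell time.

Lemma 3 does not use $\sum_i\Delta_i=0$. If the pair of modes is translated so that the controller's model coincides with one of them, then $M$ doubles and the frozen tolerance is asymptotically halved.

At $D=1$, the leading terms are about $1.05$ for the average predictor and $0.52$ for a single-mode predictor. The sufficient bound reported in that paper corresponds to $\epsilon\approx0.11$. The leading terms are not certificates at $D=1$. They do agree with the simulations reported there, in which the average predictor converges with a degraded transient and both single-mode predictors perform poorly.

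**Four scalar modes.** A price greater than one already occurs in dimension one. Let $\bar A=\bar B=1$, $\bar K=-2$, and
$$\Delta_0=-\Delta_2=\tfrac14[\,3+\sqrt3\ \ \ 3\,],\qquad\Delta_1=-\Delta_3=\tfrac14[\,3-\sqrt3\ \ \ 3\,].$$
Then $m_{0,1}(s)=(3s\pm\sqrt3)/(2(1-s^2))$ and $M^2=27/32$. With $\partial=d/dt$,
$$T_{01}=\tfrac12(3\partial-\sqrt3\,\mathcal J)(1-\partial^2)^{-1},\qquad T_{10}=\tfrac12(3\partial+\sqrt3\,\mathcal J)(1-\partial^2)^{-1}.$$
Let $u$ be the even, exponentially decaying solution of
$$2\ddot u+\sqrt3\operatorname{sgn}(t)\,\dot u+u=0,\qquad u(0)=1,\quad\dot u(0)=0,$$
and put $y=u-\ddot u$. Substitution gives $T_{01}y=2\dot y$ and $T_{10}(2\dot y)=-y$. So $W_1$ has the eigenvalue $-1$. By Lemma 9,
$$\liminf_{D\to\infty}\mathcal P(D,\tau_d)\ge\sqrt{32/27}\approx1.089$$
whenever $D-\tau_d\to\infty$. The destabilizing signals switch about once per delay interval.

## 5. Conclusions and Discussion

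We have compared the mismatch that average predictor feedback tolerates with and without switching. Under Assumption 1 and for long delays, it suffices to compute the tolerance of the frozen modes and divide it by $\sqrt l$. No smaller factor works for all such plants at any fixed dwell time. A dwell time that grows with the delay lowers the factor to at most $\sqrt2$. With three or more modes, no fixed multiple of the delay lowers it to one for all plants. For an oscillatory dominant pole, the frozen modes can overestimate the tolerance by an exponentially large factor.

These results are asymptotic in $D$ and concern the control law (3) built on the arithmetic mean. We have not determined the optimal constants in a fixed state dimension, nor, for $l\ge2$, whether $c_l^{1/k}$ is optimal when $k\not\equiv1\pmod{12}$. Mean systems with a multiple dominant eigenvalue, or with no eigenvalue in the open right half-plane, are not covered.
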